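# A short proof of superclassical error scaling in balanced predictive coding networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong negative feedback lets $N$ noisy neurons encode a stimulus more accurately than averaging alone would allow. Kadmon, Timcheck and Ganguli explained this effect with a mean-field theory of the bias and variance of a linear decoder. We give a short, rigorous derivation of that theory. Subtracting from each neuron its own noise response reduces the network exactly to one scalar ordinary differential equation, and one monotonicity estimate linearizes this equation with error $O(1/N)$. The estimate is uniform in the balance $b$, so it covers loose, classical and tight balance together. We recover the mean-field equations for the bias and the variance law $1/(Nb)$. We also find the exact prefactor: the published one is correct for linear neurons and is otherwise a strict lower bound. The same reduction gives the law $1/(Nb^2)$ for the colored noise model of chaos, and the critical and optimal balance under delays.

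## 1 Introduction

A population of unreliable neurons can represent a signal reliably. If the neurons fluctuate independently, a linear readout has error of order $1/\sqrt N$. Boerlin, Machens and Denève [1] found that a spiking network driven by its own prediction error can reach order $1/N$. Their network uses feedback of gain $O(N)$, much stronger than the $O(\sqrt N)$ gain of classical balanced networks [2].

Kadmon, Timcheck and Ganguli [3] isolated the mechanism in a nonlinear rate network with adjustable feedback gain $b$. Their main result is a mean-field theory in which the decoder bias solves two scalar equations and the decoder variance is of order $1/(N(1+b))$. Beating the classical rate therefore requires $b$ to grow with $N$. They then adapted the calculation to chaos and delays. The theory was later extended to spiking neurons [4] and reviewed in [5].

The derivation in [3], the only one we know for this model, projects the voltages onto the readout direction and its complement. It then treats the constrained transverse voltages as independent, assumes that the longitudinal fluctuation is small, and discards the fluctuation of the transverse contribution to the readout. Rigorous work on related balanced networks [6] also starts from a projection, and proves a law of large numbers at classical balance over finite times. Can the coding error itself be obtained directly, including at tight balance?

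Here we show that the problem becomes easier if one does not project. We subtract from each voltage the value it would have in an uncoupled network. The subtracted processes are exactly independent, and what remains is one differentiable scalar. A single inequality bounds this scalar, and a single linear filter then gives both bias and variance, for white and colored noise alike. The main proof needs no self-consistency assumption and no limit theorem for interacting particles.

The proof also shows that the term discarded in [3] has the same order as the term retained. The variance formulas printed there are therefore false for nonlinear neurons, and we prove their corrected form. The bias equations and the scaling exponents of the decoder variance are unchanged.

Several ingredients are borrowed. Subtracting the linear noise response is a standard device for equations with additive noise. Our inequality combines the level-crossing identity of queueing theory [7] with the comparison used for monotone estimating equations [8]. Inhibitory feedback is treated as a linear filter in [9]. A split of neural activity into a linear response and a residual appears for random networks in [10], which credits it to Shen and Hu.

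## 2 A balanced rate network and its mean-field predictions

We measure time in units of the membrane time constant $\tau$, so our $\sigma^2$ and $d$ stand for $\sigma^2/\tau$ and $d/\tau$ in [3]. For a constant stimulus $x$, the network is

$$
\dot h_i=-h_i+bw_i\,[x-\hat x(t-d)]+n_i(t),\qquad \hat x=\frac1N\sum_i w_i\phi(h_i). \tag{1}
$$

The inputs $n_i$ are independent. They are white noises $\sigma\xi_i$ with $\sigma>0$ in Sec. 3, and colored Gaussian noises in Sec. 4. Let $y_i$ be the stationary solution of $\dot y_i=-y_i+n_i$, and write its covariance as $s^2\rho(t)$ with $\rho(0)=1$. For white noise, $s^2=\sigma^2/2$ and $\rho(t)=e^{-|t|}$. We write $\langle\cdot\rangle$ for the noise average, $\|\cdot\|_p$ for the corresponding $L^p$ norm, and $\operatorname{sd}$ for the standard deviation.

The nonlinearity $\phi$ is nondecreasing, nonconstant and Lipschitz. Examples are $\tanh$ and the rectifier. The weights are fixed, with $\frac1N\sum w_i^2=1$ and $\frac1N\sum w_i^4\le M$. This covers i.i.d. weights with a finite fourth moment, since the rescaling $(w,x,b)\to(w/\lambda,x/\lambda,\lambda^2b)$ leaves the voltages unchanged.

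The mean-field equations of [3] are

$$
\bar x=x-\frac{\bar u}{b}=f(\bar u),\qquad\text{where}\quad f(r)=\frac1N\sum_i w_i\langle\phi(w_ir+y_i)\rangle . \tag{2}
$$

They have a unique solution because $f$ is continuous and increasing. Define

$$
a=\frac1N\sum_i w_i^2\langle\phi'(w_i\bar u+y_i)\rangle,\qquad \Gamma=\frac1N\sum_i w_i^2\langle\phi'(w_i\bar u+y_i)^2\rangle,\qquad \beta=1+ab .
$$

Thus $a=f'(\bar u)$ is the mean gain, called $\langle\phi'\rangle$ in [3]. With $u=\frac1N\sum w_ih_i$, the predictions of [3, Eqs. (6)–(8)] for white noise and $d=0$ are

$$
\langle\hat x\rangle\approx\bar x,\qquad \langle u\rangle\approx\bar u,\qquad \operatorname{Var}\hat x\approx\frac{a^2s^2}{N\beta},\qquad \operatorname{Var}u\approx\frac{s^2}{N\beta}. \tag{3}
$$

We allow any $0<b\le N^\kappa$, where $\kappa>0$ is arbitrary and fixed, and we assume $|\bar u|\le U$ for a fixed $U$. The latter is automatic for bounded $b$ and $x$. It holds for every $b$ when the stimulus is in the dynamic range, $f(-U)\le x\le f(U)$. Constants $K,c>0$, and those in $O(\cdot)$, depend only on $\phi$, the noise law, $M$, $U$, $\kappa$ and the exponents appearing in an estimate. In particular, they do not depend on $N$ or $b$.

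We need two properties of $f'(r)=\frac1N\sum w_i^2\psi(w_ir)$, where $\psi(z)=\langle\phi'(z+y_1)\rangle$. Gaussian smoothing makes $\psi$ positive and Lipschitz, so $f'$ is Lipschitz. Also $f'\ge c$ on $[-U-1,U+1]$, because the neurons with $w_i^2\le2M$ carry at least half of $\sum w_i^2$.

## 3 Bias and variance from a single scalar equation

In this section $d=0$.

**An exact reduction.** By (1), the component of $\mathbf h-\mathbf y$ orthogonal to $\mathbf w$ decays as $e^{-t}$. In the steady state we can therefore write $h_i=y_i+w_i(\bar u+v)$ for a scalar $v(t)$. Using (2), the network becomes

$$
\dot v=-v-bF_t(v),\qquad \hat x-\bar x=F_t(v),\qquad F_t(r)=\frac1N\sum_i w_i\phi\big(y_i(t)+w_i(\bar u+r)\big)-\bar x . \tag{4}
$$

The random function $F_t$ is nondecreasing. Hence any two solutions approach each other at least as fast as $e^{-t}$, and $\frac{d}{dt}|v|\le-|v|+b|F_t(0)|$. Solutions started from zero in the remote past thus converge in every $L^p$ to a stationary solution, which attracts all others. We work with this solution.

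For each *fixed* $r$, both $F_t(r)$ and $F_t'(r)$ are sums of independent terms. For independent centered $Z_i$ and $p\ge2$, the Marcinkiewicz–Zygmund inequality gives $\|\sum Z_i\|_p\le K(\sum\|Z_i\|_p^2)^{1/2}$. Since $\phi$ and $f'$ are Lipschitz, it follows that

$$
\|F_t(r)-\langle F_t(r)\rangle\|_p\le\frac K{\sqrt N},\qquad \|F_t'(r)-a\|_p\le\frac K{\sqrt N}\big(1+\sqrt N|r|\big). \tag{5}
$$

**The scalar is small at every level of balance.** Fix $r>0$. By stationarity, $(v-r)_+$ has constant mean. Its derivative is $\mathbf 1_{v>r}\,\dot v$, so (4) and monotonicity give

$$
0=\big\langle\mathbf 1_{v>r}\,[v/b+F_t(v)]\big\rangle\ \ge\ \big\langle\mathbf 1_{v>r}\,[r/b+F_t(r)]\big\rangle .
$$

The quantity $r/b+F_t(r)$ has mean $\mu(r)=r/b+f(\bar u+r)-f(\bar u)>0$. With $P=\Pr(v>r)$, Hölder's inequality and (5) give $\mu(r)P\le KN^{-1/2}P^{1-1/p}$. That is,

$$
\Pr(v>r)\le\left(\frac{K}{\sqrt N\,\mu(r)}\right)^p .
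$$

For $r\le1$ we have $\mu(r)\ge cr$. For $r>1$ we have $\mu(r)\ge c+rN^{-\kappa}\ge c^{1-\alpha}(rN^{-\kappa})^\alpha$, and the choice $\alpha=1/(2\kappa+1)$ gives $\sqrt N\mu(r)\ge c^{1-\alpha}(\sqrt Nr)^\alpha$. The event $v<-r$ is treated in the same way. Since $p$ is arbitrary,

$$
\Pr(|v|>r)\le K\,(1+\sqrt Nr)^{-p}\qquad\text{for every }p. \tag{6}
$$

**Linearization.** Write

$$
\hat x-\bar x=\zeta+av+R,\qquad \zeta_t=F_t(0),\qquad R_t=\int_0^{v(t)}[F_t'(r)-a]\,dr . \tag{7}
$$

Suppose a random function $\Psi$ satisfies $\|\Psi(r)\|_4\le B(1+\sqrt N|r|)^m$ for each $r$. Whatever its dependence on $v$, the Minkowski and Cauchy–Schwarz inequalities and (6) give

$$
\Big\|\int_{-|v|}^{|v|}|\Psi(r)|\,dr\Big\|_2\le\int_{\mathbb R}\Pr(|v|>|r|)^{1/4}\,\|\Psi(r)\|_4\,dr\le\frac{KB}{\sqrt N}. \tag{8}
$$

Taking $\Psi=F_t'-a$ and using (5), we obtain $\|R\|_2\le K/N$.

Equation (4) now reads $\dot v=-\beta v-b(\zeta+R)$. Let $LX(t)=\int_0^\infty\beta e^{-\beta t'}X(t-t')\,dt'$ be the running average at rate $\beta$. Then

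$$
v=-\frac b\beta\,L(\zeta+R),\qquad \hat x-\bar x=H(\zeta+R),\qquad\text{where}\quad H=I-(1-\beta^{-1})L . \tag{9}
$$

On stationary processes, $L$ preserves means and does not increase $L^2$ norms. Since $\langle\zeta\rangle=0$, we conclude that

$$
\langle\hat x\rangle=\bar x+O\Big(\frac1{N\beta}\Big),\qquad \operatorname{sd}\hat x=\sqrt{\frac VN}+O\Big(\frac1N\Big),\qquad\text{where}\quad V=N\operatorname{Var}(H\zeta). \tag{10}
$$

**Evaluating the variance.** What remains concerns only the uncoupled neurons $y_i$. The filter $H$ has transfer function $(1+i\omega)/(\beta+i\omega)$. Let $T$ be an independent exponential time of rate $\beta$, so that $\langle1-\cos\omega T\rangle=\omega^2/(\beta^2+\omega^2)$. Integrating the squared transfer function against the spectrum of a stationary process $X$ gives

$$
\operatorname{Var}(HX)=\beta^{-2}\operatorname{Var}X+\tfrac12(1-\beta^{-2})\,\|X_T-X_0\|_2^2 . \tag{11}
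$$

For standard Gaussians $z,z'$ with correlation $\rho$, the Hermite polynomials satisfy Mehler's identity $\langle\mathrm{He}_j(z)\mathrm{He}_k(z')\rangle=\delta_{jk}\,k!\,\rho^k$. Hence

$$
C(t):=N\langle\zeta_0\zeta_t\rangle=\sum_{k\ge1}A_k\,\rho(t)^k,\qquad A_k=\frac1{N\,k!}\sum_i w_i^2\,\langle\phi(w_i\bar u+sz)\mathrm{He}_k(z)\rangle^2 . \tag{12}
$$

Gaussian integration by parts gives $\langle\phi\,\mathrm{He}_k\rangle=s\langle\phi'\,\mathrm{He}_{k-1}\rangle$. Thus $A_1\ge a^2s^2$ by Cauchy–Schwarz, and $\sum kA_k=\Gamma s^2$ by Parseval. For white noise, $\langle1-\rho(T)^k\rangle=k/(k+\beta)$, so (11) yields

$$
V=\frac1\beta\sum_{k\ge1}A_k\,\frac{1+k\beta}{k+\beta}. \tag{13}
$$

The last fraction lies between $1$ and $k$, and tends to $k$ as $\beta\to\infty$.

Finally, $u=\bar u+v+Y$ with $Y=\frac1N\sum w_iy_i$. Integration by parts shows that $\zeta^\perp=\zeta-aY$ is uncorrelated with $Y$ at all lags. By (9), $u-\bar u=HY-(b/\beta)L(\zeta^\perp+R)$, where $b/\beta\le1/a$. The filter $L$ turns a process with covariance $e^{-k|t|}$ into one with variance $\beta/(k+\beta)$. The terms other than $R$ therefore have variance $W/N$, where

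$$
W=\frac{s^2}\beta+\frac{b^2}\beta\left[\sum_{k\ge1}\frac{A_k}{k+\beta}-\frac{a^2s^2}{1+\beta}\right]. \tag{14}
$$

We have proved the following.

> **Theorem.** Under the assumptions of Sec. 2, with white noise and no delay, the network has a unique stationary state. Uniformly in $0<b\le N^\kappa$,
> $$\langle\hat x\rangle=\bar x+O\Big(\frac1{N\beta}\Big),\qquad \langle u\rangle=\bar u+O\Big(\frac1N\Big),$$
> $$\operatorname{sd}\hat x=\sqrt{\frac VN}+O\Big(\frac1N\Big),\qquad \operatorname{sd}u=\sqrt{\frac WN}+O\Big(\frac1N\Big),$$
> where $\bar x,\bar u$ solve (2) and $V,W$ are given by (13) and (14). Moreover,
> $$\frac{\sigma^2a^2}{2(1+ab)}\le V\le\frac{\sigma^2\,\Gamma}{2(1+ab)} .$$

Consequently $\operatorname{sd}\hat x=o(1/\sqrt N)$ if and only if $b\to\infty$. For $b=N^\chi$ with $0\le\chi<1$, it has exact order $N^{-(1+\chi)/2}$. For $b$ of order $N$, both the bias and the standard deviation are $O(1/N)$. When $\phi'$ is also Lipschitz, the Supplementary Material sharpens the error term to

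$$
\operatorname{Var}\hat x=\frac VN\,\big(1+O(N^{-1/4})\big), \tag{15}
$$

so the prefactor is exact at tight balance and beyond.

**Comparison with the published formulas.** The variances in (3) are exactly what remains of (13) and (14) when $\zeta^\perp$ is omitted. If $\phi$ is affine, then $\zeta^\perp=R=0$ and (3) is exact for every $N$. Otherwise $A_k>0$ for some $k\ge2$, and both variances in (3) are strictly too small. This can be seen directly as $b\to0$: the neurons become independent, and $N\operatorname{Var}\hat x\to\operatorname{Var}\phi(sz)>a^2s^2$.

At large $b$, the factor $a^2$ in the decoder variance must be replaced by $\Gamma$. Also, $W$ does not tend to zero, because $u$ must move to cancel $\zeta^\perp$. The correction to the decoder is often numerically small. For the odd sigmoid with $\phi'(h)=e^{-h^2}$ and $x=0$, we have $\Gamma/a^2=(1+\sigma^2)/\sqrt{1+2\sigma^2}$. At $\sigma=0.75$, the noise level simulated in [3], this changes the standard deviation by less than 4%.

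## 4 Stronger suppression in the colored noise model of chaos

In [3], the chaotic input generated by random weights of strength $g$ is modeled as $n_i=g\eta_i$. The $\eta_i$ are independent, centered, stationary Gaussian processes with covariance $q(t)=e^{-|t|/2}$. We adopt this model, and allow any covariance $q$ with $q(0)>0$ for which the paths are continuous.

Nothing up to (12) used whiteness, and neither does the proof of (15). Since $0\le1-\rho^k\le k(1-\rho)$, both $C(0)$ and $C(0)-C(t)$ lie between $a^2$ and $\Gamma$ times the corresponding quantities for $y_1$. By (11), $V$ then lies between $a^2$ and $\Gamma$ times $\operatorname{Var}(Hy_1)$. But $Hy_1=(g/\beta)L\eta_1$, so

$$
\frac{a^2g^2}{\beta^2}\operatorname{Var}(L\eta_1)\le V\le\frac{\Gamma g^2}{\beta^2}\operatorname{Var}(L\eta_1). \tag{16}
$$

The filter $L$ has power gain $\beta^2/(\beta^2+\omega^2)$. Hence $\operatorname{Var}(L\eta_1)$ is positive and increases to $q(0)$ as $\beta\to\infty$. For $q(t)=e^{-|t|/2}$ it equals $\beta/(\beta+\frac12)$.

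Thus $V$ has exact order $1/\beta^2$, which is the doubling of the exponent found in [3]. For Lipschitz $\phi'$, (15) shows that $\operatorname{Var}\hat x$ has exact order $1/(N\beta^2)$ throughout $b\le N^\kappa$. No matching of the noise and membrane time constants is needed.

## 5 Delays and the threshold for oscillations

Now fix $b$, $x$ and $d>0$, with either kind of noise. Let the empirical distribution of the weights converge as $N\to\infty$. By the fourth moment bound, $\bar u$, $a$, $\Gamma$ and $C(t)$ converge too, and we use the same letters for their limits. We start the network in its mean-field state, with $v=0$ on $[-d,0]$.

The reduction (4) becomes $\dot v(t)=-v(t)-bF_{t-d}(v(t-d))$. Since $|F_t(v)|\le|\zeta_t|+K|v|$, Gronwall's inequality gives $\|v(t)\|_p=O(N^{-1/2})$ on bounded time intervals. Here the constants may also depend on $b$, $d$ and the interval. Markov's inequality then gives (6), and (8) gives $\|R_t\|_2=O(1/N)$. With $\tilde b=ab$, we have

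$$
\dot v(t)=-v(t)-\tilde b\,v(t-d)-b\,(\zeta+R)_{t-d}. \tag{17}
$$

The characteristic function of (17) is $G(z)=z+1+\tilde be^{-zd}$. We locate its zeros by the classical crossing argument. A zero with $\operatorname{Re}z\ge0$ obeys $|1+z|\le\tilde b$. So there are none for $\tilde b<1$, and as $\tilde b$ grows they can enter only through the imaginary axis.

Since $G(0)\ne0$, a crossing occurs at $\pm i\omega$ with $\omega>0$. This happens exactly when $\tilde b=\sqrt{1+\omega^2}$ and $\omega d+\arctan\omega$ is an odd multiple of $\pi$. The first crossing is therefore at the value $\tilde b_c$ determined by

$$
d=\frac{\arccos(-1/\tilde b_c)}{\sqrt{\tilde b_c^2-1}}, \tag{18}
$$

in agreement with [3]. Every crossing is from left to right, because $\tilde b\,\partial z/\partial\tilde b=[d+1/(1+z)]^{-1}$ has positive real part on the axis. The linear dynamics is thus stable exactly when $\tilde b<\tilde b_c$, and it has growing oscillations when $\tilde b>\tilde b_c$. For $\phi=\tanh$ and $x=0$, the gain $a=\langle\operatorname{sech}^2(sz)\rangle$ decreases with $s$, so noise raises the critical balance $b_c=\tilde b_c/a$.

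When all zeros of $G$ have negative real part, the fundamental solution of (17) decays exponentially and has Fourier transform $1/G(i\omega)$ [11, Ch. 1]. We solve (17) by convolution with it and substitute into (7). The contribution of $R$ to $N\operatorname{Var}\hat x(t)$ vanishes as $N\to\infty$. The transfer function from $\zeta$ to $\hat x$ is $1-\tilde be^{-i\omega d}/G(i\omega)=(1+i\omega)/G(i\omega)$. Writing $C(t)=\int e^{i\omega t}\nu(d\omega)$, we obtain for $\tilde b<\tilde b_c$

$$
V_d:=\lim_{t\to\infty}\lim_{N\to\infty}N\operatorname{Var}\hat x(t)=\int\frac{(1+\omega^2)\,\nu(d\omega)}{|G(i\omega)|^2}. \tag{19}
$$

## 6 The best level of balance at short delays

We now minimize (19) over $0<\tilde b<\tilde b_c$ with the operating point $\bar u$ held fixed. This is automatic for odd $\phi$ and $x=0$, the case simulated in [3]. Put $\theta=\tilde bd$ and let $d\to0$. By (18), $\tilde b_cd\to\pi/2$. We write $b_{\rm opt}$ for any balance that attains the infimum up to a factor $1+o(1)$.

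**White noise.** By (12), $(1+\omega^2)\,\nu(d\omega)=S(\omega)\,d\omega/2\pi$, where

$$
S(\omega)=\sum_{k\ge1}2kA_k\,\frac{1+\omega^2}{k^2+\omega^2}
$$

increases to $\sigma^2\Gamma$ as $|\omega|\to\infty$. For $0<\theta<\pi/2$, the function $i\lambda+\theta e^{-i\lambda}$ has no real zero. Substituting $\omega=\lambda/d$ and using dominated convergence gives

$$
\frac{V_d}d\to\sigma^2\Gamma J(\theta),\qquad J(\theta)=\frac1{2\pi}\int\frac{d\lambda}{|i\lambda+\theta e^{-i\lambda}|^2}=\frac{1+\sin\theta}{2\theta\cos\theta}.
$$

The last equality is the formula of Küchler and Mensch [12] for the stationary variance of $\dot Z=-\theta Z(t-1)+\xi$. To check it, note that the covariance $\Lambda$ of $Z$ obeys $\Lambda'(t)=-\theta\Lambda(1-t)$ on $(0,1)$, and that stationarity of $Z^2$ gives $2\theta\Lambda(1)=1$. Thus $\Lambda''=-\theta^2\Lambda$ and $\Lambda'(0^+)=-\frac12$, and evaluating the solution at $t=1$ determines $\Lambda(0)$.

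The integral defining $J$ is infinite at $\theta=0$ and $\theta=\pi/2$. Along any sequence with $d\to0$ and $\tilde bd\to\theta\in[0,\pi/2]$, Fatou's lemma gives $\liminf V_d/d\ge\sigma^2\Gamma J(\theta)$. The optimal $\theta$ therefore converges to the minimizer of $J$. Since $(\log J)'=1/\cos\theta-1/\theta$, this is the root $\theta_*\approx0.739$ of $\theta=\cos\theta$, a value known from delayed consensus networks [13, 14]. Hence

$$
\frac{b_{\rm opt}}{b_c}\to\frac{2\theta_*}\pi\approx0.47,\qquad \inf V_d\sim J(\theta_*)\,\sigma^2\Gamma d\approx1.53\,\sigma^2\Gamma d . \tag{20}
$$

The two-term approximation in [3] gave $1/2$ and $(4/\pi)\sigma^2a^2d$ for these quantities.

**Colored noise.** Letting $\beta\to\infty$ in (16) shows, by monotone convergence, that $\Sigma=\int(1+\omega^2)\,\nu(d\omega)$ lies between $a^2g^2q(0)$ and $\Gamma g^2q(0)$. For $0<\theta<\pi/2$, dominated convergence now gives

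$$
\frac{V_d}{d^2}=\int\frac{(1+\omega^2)\,\nu(d\omega)}{|d+i\omega d+\theta e^{-i\omega d}|^2}\to\frac\Sigma{\theta^2}.
$$

Fatou's lemma again supplies the matching lower bound on $[0,\pi/2]$. The limit decreases in $\theta$, so

$$
\frac{b_{\rm opt}}{b_c}\to1,\qquad \inf V_d\sim\frac{4\Sigma}{\pi^2}\,d^2 . \tag{21}
$$

## 7 Discussion

The balanced network is a population of independent neurons shifted by one scalar, and monotonicity keeps that scalar of order $1/\sqrt N$ at every polynomial level of balance. From this we obtained that:

1. the bias obeys the mean-field equations of [3];
2. superclassical fluctuations occur exactly when the balance diverges;
3. the decoder variance falls as $1/(Nb)$ for white noise and as $1/(Nb^2)$ for colored noise;
4. delays limit the stable balance through (18);
5. the smallest standard deviation grows as $d^{1/2}$ for white noise and as $d$ for colored noise.

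The extensions beyond the main theorem have limits. Replacing deterministic chaos by Gaussian noise is a modeling step taken from [3], and we do not justify it. With delays we take $N\to\infty$ before $t\to\infty$, so those results describe the mean-field state and do not exclude other attractors. Finally, our inequality uses the ordering of the real line, and we do not treat the vector stimuli discussed in the supplement of [3].

## Supplementary material: a relative error bound

We prove (15) for either kind of noise, assuming that $d=0$ and $\phi'$ is Lipschitz. Define the seminorms $Q(X)=\operatorname{sd}(HX)$ and $D(X)=\|X_T-X_0\|_2$, and set $\epsilon=N^{-1/4}$. By (9), it suffices to show that $Q(R)\le K\epsilon\,Q(\zeta)$ for large $N$.

Since $\zeta^\perp$ and $Y$ are uncorrelated at all lags, $Q(\zeta)\ge aQ(Y)=aQ(y_1)/\sqrt N$. For $\beta\le2$ this is at least $c/\sqrt N$, and the bound $\|R\|_2\le K/N$ finishes the proof. For $\beta>2$, (11) shows that $Q(X)$ is comparable to $\beta^{-1}\operatorname{sd}X+D(X)$, with absolute constants. In particular,

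$$
Q(\zeta)\ge\frac{c}{\sqrt N}\,\big[\beta^{-1}+D(y_1)\big]. \tag{S1}
$$

For a fixed time $t$, split the increment of the remainder as

$$
R_t-R_0=\int_0^{v(0)}[F_t'(r)-F_0'(r)]\,dr+\int_{v(0)}^{v(t)}[F_t'(r)-a]\,dr .
$$

The first integrand is a sum of independent centered terms. Since $\phi'$ is Lipschitz and $y_1$ is Gaussian, its $L^4$ norm is at most $K\|y_1(t)-y_1(0)\|_2/\sqrt N$. By (8), the first integral has $L^2$ norm at most $K\|y_1(t)-y_1(0)\|_2/N$.

In the second integral, use $|z|\le\epsilon+|z/\epsilon|^m$ with $m=4\kappa+2$. By (5), the function $\Psi=|(F_t'-a)/\epsilon|^m$ satisfies the hypothesis of (8) with $B=K\epsilon^m\le K/(\beta\sqrt N)$. Applying (8) with both $v(0)$ and $v(t)$ bounds the $L^2$ norm of this integral by $\epsilon\|v(t)-v(0)\|_2+K/(\beta N)$.

Taking the root mean square over $t=T$, and adding $\beta^{-1}\operatorname{sd}R\le K/(\beta N)$, gives

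$$
Q(R)\le K\epsilon\,D(v)+\frac KN\,\big[\beta^{-1}+D(y_1)\big].
$$

Since $L$ is an average of time shifts, (9) gives $D(v)\le a^{-1}D(\zeta+R)\le K[Q(\zeta)+Q(R)]$. Together with (S1), this yields $Q(R)\le K\epsilon\,[Q(\zeta)+Q(R)]$. For large $N$ the last term can be absorbed on the left, which proves (15). ∎
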